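\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning When the Dynamics Drift: Restless Multi-Armed Bandit with Unknown Time-Varying Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restless multi-armed bandit in which $M$ of $N$ arms are played in each slot and passive arms move arbitrarily. Liu, Liu and Zhao obtained logarithmic regret against the best $M$ arms, assuming that a played arm follows one fixed Markov chain. We allow the transition law to change in every slot in an unknown way, and construct a policy that needs only a bound $H$ on the transient of an arm. Under fixed dynamics with gaps $\Delta_j$, its regret by time $t$ is of order $\Gamma=H\log t\sum_j1/\Delta_j$. The same bound holds under any drift that keeps each mean reward within a quarter of its gap of a nominal value. A total excursion $C$ beyond these margins adds $O(\Gamma^{1/3}C^{2/3})$. For $M=1$ we determine, up to logarithmic factors, the optimal regret as a function of the gap $\Delta$ and the total squared drift $V$. It is $\sqrt{NHt_*}+(NHt_*V)^{1/3}$, where $t_*=\min\{t,(NH+V)/\Delta^2\}$. The policy attains this rate without knowing $t$, $\Delta$ or $V$.
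\end{abstract}

\section{Introduction}

\subsection{Multi-Armed Bandit with Fixed Reward Models}

A multi-armed bandit asks a player to divide time among $N$ reward sources whose statistics can be learned only by playing them. Regret measures the reward lost relative to playing the best arms throughout. For i.i.d.\ rewards, Lai and Robbins~\cite{LR} showed that the optimal regret grows logarithmically with time. Anantharam, Varaiya and Walrand~\cite{AVW} extended this result to Markovian arms that are frozen when passive, and Moulos~\cite{Moulos} gave finite-time bounds for that model.

In the restless multi-armed bandit (RMAB), passive arms also move. Liu, Liu and Zhao~\cite{LLZ} let them move arbitrarily, and required only that each arm follow a fixed finite reversible Markov chain while it is played. Their main theorem states that a deterministic sequencing of exploration and exploitation (DSEE) has logarithmic regret, given bounds on the rewards, the eigenvalue gaps and the difference between the two largest means. Without these bounds they obtain regret $O(f(t)\log t)$ for any increasing divergent $f$.

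\subsection{Restless Multi-Armed Bandit with Drifting Dynamics}

That theorem depends critically on the chains being fixed. Suppose that arm~2 always pays $1/2$, and that arm~1 pays $1$ except in the exploration slots of DSEE, where it pays $0$. These slots are known in advance, and there are $O(\log t)$ of them. DSEE never exploits arm~1, and its regret is linear.

In this paper the law of a played arm may change in every slot. Drift and restlessness place opposite demands on the player. Because of drift, arms observed at distant times cannot be compared, so the player should switch often. Because of restlessness, an arm may be in a bad state whenever the player returns to it, so each switch loses reward and biases the observations. The right switching frequency depends on the size of the drift, which is unknown.

\subsubsection{Upper Bounds}

Let $H$ bound the transient of an arm, and let $\Gamma$ be of order $H\log t\sum_j1/\Delta_j$, where the $\Delta_j$ are the gaps between nominal mean rewards. Let $V$ be the total squared deviation of the mean rewards from the nominal ones, and let $C$ be their total deviation in excess of $\Delta_j/4$. We construct one policy whose regret is at most an absolute constant times
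\[
\min\Big\{\Gamma+\sqrt{\Gamma C}+\big(\Gamma C\min\{C,V\}\big)^{1/3},\ \ \sqrt{MNHt}+(MNHtV)^{1/3}\Big\}.
\]
The model of~\cite{LLZ} is the case $C=V=0$. The regret stays logarithmic whenever $C=O(\log t)$, as in the example above, and it is $O(t^{2/3})$ under arbitrary drift. The states need not be finite in number or observable, and the chains need not be reversible.

The policy works in epochs. In an epoch of length $B$, an arm with a small time share $p$ is visited with probability $O(\sqrt p)$ and for $O(B\sqrt p)$ slots. Switching losses, bias and noise are then all governed by the same quantity. The player measures how far the rewards depart from its forecasts and shortens the epochs accordingly.

\subsubsection{Lower Bounds}

For $M=1$ we show that these bounds are optimal up to logarithmic factors, jointly in $N$, $H$, $t$, $V$ and the smallest gap. In particular, the worst-case regret keeps the order $\sqrt{NHt}$ until $V$ reaches $\sqrt{NHt}$, and then grows as $V^{1/3}$.

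\subsection{Related Work on RMAB and Changing Rewards}

For fixed dynamics, logarithmic regret was also obtained by Tekin and Liu~\cite{TL}. Gafni and Cohen~\cite{GC} improved the dependence on the gaps. The closest work on this model is that of Hira, Boone, Ayesta and Verloop~\cite{HBAV}. For $M=1$ and unobserved states, and given a bound on the bias functions (the counterpart of our $H$), they prove bounds $O(\log t)$ and $O(\sqrt{t\log t})$ that do not depend on the number of states. Our case $V=0$ removes the logarithm from the second bound, although we do not treat their constraints on decision times. None of these results allows the active dynamics to change. Regret against the best dynamic policy is a different objective~\cite{ORAM}.

For arms without state, robustness to changing rewards is well understood. Bubeck and Slivkins~\cite{BS} combined stochastic and adversarial guarantees, Lykouris, Mirrokni and Paes Leme~\cite{LMP} introduced corruption budgets, and Hazan and Kale~\cite{HK} bounded regret by a total squared deviation. Zimmert and Seldin~\cite{ZS} obtained bounds of the forms $\Gamma+\sqrt{\Gamma C}$ and $\sqrt{Nt}$ simultaneously. These policies may switch in every slot. Our lower bound shows that a cube-root term must be added for restless arms.

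Arbitrary passive dynamics can act as a switching cost. With switching costs and adversarial rewards, the minimax regret is $N^{1/3}t^{2/3}$ up to logarithms~\cite{ADT,DDKP}. See~\cite{Gan} for the logarithmic factor, which we do not pursue, and~\cite{DT} for multiple plays. Rouyer, Seldin and Cesa-Bianchi~\cite{RSC} and Amir, Azov, Koren and Livni~\cite{AAKL} combined the $t^{2/3}$ rate with bounds $O(t^{1/3}/\Delta)$ and $O(\Delta^{-2}\log t)$, respectively, when the gap $\Delta$ is constant in time. Our subject is the whole range of drift between fixed and arbitrary dynamics. To our knowledge, the optimal regret in this range has not been determined before.

Several of our tools are borrowed. Square-root regularization is due to Audibert and Bubeck~\cite{AB}, and regularizing both ends of $[0,1]$ for multiple plays appears in~\cite{ZLW}. Bounding the regret in terms of itself follows~\cite{WL,ZS}. The use of learned forecasts follows~\cite{HK,RS,Ito}. Our rule for the epoch lengths is in the spirit of the learning rates of~\cite{ITH}. The schedule within an epoch combines systematic sampling~\cite{Madow} with the digit-interleaving order of~\cite{Morton}. The lower bounds adapt the arguments of~\cite{LR,ACFS} and the random walk of~\cite{DDKP}.

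\subsection{Applications}

In dynamic spectrum access, a main application in~\cite{LLZ}, each channel is modeled by a two-state chain. The load offered by primary users changes over time, so the transition probabilities do too. Our results cover both small permanent fluctuations and occasional large disturbances. They also apply to servers or machines that must warm up after being idle and whose productivity varies.

\subsection{Notations and Organization}

The letter $c$ denotes a positive absolute constant whose value may change between occurrences, and $\log$ is the natural logarithm. For a nonnegative vector $x$, let $\|x\|_{[M]}$ be the sum of its $M$ largest entries. Thus $\ip{p}{x}\le\|x\|_{[M]}$ whenever $p\in[0,1]^N$ has sum $M$.

Sec.~\ref{sec:up} gives the model, the policy and its regret bounds. Sec.~\ref{sec:low} gives the lower bounds, and Sec.~\ref{sec:con} concludes. The proofs are in the appendices.

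\section{Learning under Drifting Dynamics}\label{sec:up}

\subsection{Problem Formulation}

In each slot $u$ the player selects $M$ of $N$ arms, where $1\le M<N$. Let $a_j(u)\in\{0,1\}$ indicate whether arm $j$ is played. The arm has a state $s_j(u)$ in an arbitrary measurable space and offers the reward $R_j(u)=\varphi_{j,u}(s_j(u))\in[0,1]$. Only the rewards of played arms are observed.

Let $\mathcal F_u$ contain all states, all plays and all random numbers drawn by the player up to slot $u$. If $a_j(u)=1$, the law of $s_j(u+1)$ given $\mathcal F_u$ is $P_{j,u}(s_j(u),\cdot)$. If $a_j(u)=0$, the next state is arbitrary and may depend on $\mathcal F_u$. The initial states are arbitrary, and new random numbers are independent of the past. The kernels $P_{j,u}$ and the functions $\varphi_{j,u}$ are unknown and are fixed before play begins.

We assume that there are numbers $m_j(u)\in[0,1]$, called the mean rewards, and a number $H\ge1$ such that
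\begin{equation}\label{eq:H}
\Big|\E\Big[\sum_{u=u_1}^{u_2}\big(R_j(u)-m_j(u)\big)\,\Big|\,s_j(u_1)=s\Big]\Big|\le H
\end{equation}
for all $j$, $s$ and $u_1\le u_2$, when arm $j$ is played throughout $[u_1,u_2]$.

\begin{proposition}\label{prop:H}
An arm satisfies (\ref{eq:H}) in each of the following cases.
\begin{enumerate}
\item[(a)] Its reward function is fixed, and its kernel is a fixed irreducible reversible matrix on a finite set $\mathcal S$ with eigenvalue gap $\epsilon$. Here $m_j(u)$ is the stationary mean and $H\ge(|\mathcal S|-1)/\epsilon$.
\item[(b)] Any $\tau$ consecutive kernels bring any two initial states within total variation distance $1/2$. Here $m_j(u)$ is the expected reward in slot $u$ when the arm is always played, and $H\ge2\tau$.
\item[(c)] Its state is its reward and lies in $\{0,1\}$. A play in slot $u$ redraws the state from the Bernoulli law with mean $m_j(u)$ with probability $1/H$, and otherwise leaves it unchanged. Here the sequence $m_j(u)$ is arbitrary.
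\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

The regret of a policy $\Phi$ is
\begin{equation}
r_\Phi(t)=\max_{|A|=M}\sum_{u=1}^t\sum_{j\in A}m_j(u)-\E_\Phi\sum_{u=1}^t\sum_{j=1}^Na_j(u)R_j(u).
\end{equation}
By (\ref{eq:H}), the first term is within $MH$ of the expected reward of the best fixed set of arms. In case~(a) this is the regret of~\cite{LLZ}, with rewards scaled to $[0,1]$.

Drift is measured from a vector $\mu\in[0,1]^N$ of nominal means, which is used only in the analysis. Order its entries as $\mu_{\sigma(1)}\ge\dots\ge\mu_{\sigma(N)}$ and put $\Delta=\mu_{\sigma(M)}-\mu_{\sigma(M+1)}$. Let $\Delta_j=\mu_j-\mu_{\sigma(M+1)}$ for the top $M$ arms and $\Delta_j=\mu_{\sigma(M)}-\mu_j$ for the others. With $\delta_j(u)=m_j(u)-\mu_j$, define
\begin{equation}
V=\sum_{u=1}^t\Big\|\big(\delta_j(u)^2\big)_j\Big\|_{[M]},\qquad
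C=\sum_{u=1}^t\Big\|\Big(\big(|\delta_j(u)|-\Delta_j/4\big)_+\Big)_j\Big\|_{[M]}.
\end{equation}
If $\Delta>0$, then $C\le V/\Delta$, because $x-\Delta_j/4\le x^2/\Delta_j$.

\subsection{Randomized Sequencing with Adaptive Epochs}

The policy, which we call RSAE, maintains a vector of time shares in $\mathcal P=\{p\in(0,1)^N:\sum_jp_j=M\}$. Put
\[
\rho(x)=\sqrt{x(1-x)},\qquad \Psi(p)=\sum_j\rho(p_j).
\]
The derivative $\rho'(x)=(1-2x)/(2\rho(x))$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$, and we apply it to vectors entrywise. For $p\in\mathcal P$ and $v\in\mathbb R^N$, there is a unique $\lambda\in\mathbb R$ for which
\begin{equation}\label{eq:tilt}
\rho'(p^+_j)=\rho'(p_j)-v_j+\lambda\qquad(1\le j\le N)
\end{equation}
defines a point $p^+\in\mathcal P$. We write $p^+=\T(p,v)$. This mirror step moves share toward the arms with large $v_j$.

An epoch of length $B$ with shares $p$ is played according to the following \emph{square schedule}. Lay half-open intervals of lengths $p_j$ end to end on $[0,M)$, in nondecreasing order of length. Let $Z:[0,1)^2\to[0,1)$ interleave the binary digits of its two arguments. Draw $(x,y)$ uniformly from $[0,1)^2$. In the $i$th slot of the epoch, compute
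\[
z_i=Z\big((x+i/B)\bmod1,\ y\big)
\]
and play the arms whose intervals contain $z_i,z_i+1,\dots,z_i+M-1$. These $M$ arms are distinct because every $p_j<1$. Geometrically, arm $j$ owns a region of the unit square with area $p_j$ and perimeter $O(\sqrt{p_j})$, and the player moves along a random horizontal line.

Fig.~\ref{fig:policy} gives the complete policy. The vector $\theta_k$ is a forecast of the mean rewards, $g_k$ estimates its error, and $q_k$ is the size of that error. The quantity $w_k$ bounds the order of the number of switches in epoch $k$. The factor $\beta_k$ shortens the epochs when the forecast errors are large compared with the switching already done. The term $\rho'(p_k)$ in Step~5 pulls the shares toward uniform, which offsets the bias caused by the passive dynamics.

\begin{figure}[htbp]
\begin{center}
\fbox{\parbox{0.93\textwidth}{\small
\centerline{\underline{\bf Randomized Sequencing with Adaptive Epochs}}
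\smallskip
Set $\tilde p_1=(M/N,\dots,M/N)$, $\theta_1=(1/2,\dots,1/2)$ and $\Lambda_k=600H(k+9)$. For $k=1,2,\dots$:
\begin{enumerate}
\item[1.] Put $w_k=\Psi(\tilde p_k)$, $W_k=w_1+\dots+w_k$, $n_k=\min\{k,W_k/w_k\}$ and
\[
\beta_k=1-\frac1{W_k}\sum_{l<k}\beta_lq_l,\qquad B_k=\max\{1,\lfloor H\beta_kn_k\rfloor\}.
\]
\item[2.] Put $p_k=\T(\tilde p_k,B_k\theta_k/\Lambda_k)$ and $\rho_{k,j}=\rho(p_{k,j})$.
\item[3.] Play the next $B_k$ slots, denoted by $I_k$, according to a fresh square schedule with shares $p_k$.
\item[4.] Call arm $j$ \emph{measured} if $B_k\rho_{k,j}>H$. Put
\[
g_{k,j}=\frac{\mathbf 1\{j\text{ is measured}\}}{p_{k,j}}\sum_{u\in I_k}a_j(u)\big(R_j(u)-\theta_{k,j}\big),\qquad
q_k=\frac{\sum_j\rho_{k,j}^3g_{k,j}^2}{80HB_k}.
\]
\item[5.] Put
\[
\tilde p_{k+1}=\T\Big(p_k,\ \frac{g_k}{\Lambda_k}+\frac{2\rho'(p_k)}{k+9}\Big),
\]
and let $\theta_{k+1,j}$ be the point of $[0,1]$ closest to $\theta_{k,j}+60\rho_{k,j}g_{k,j}/\Lambda_k$.
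\end{enumerate}}}
\caption{The RSAE policy.}\label{fig:policy}
\end{center}
\end{figure}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:H}). For every $t\ge1$ and every $\mu\in[0,1]^N$, the regret of RSAE satisfies
\begin{equation}\label{eq:free}
r_\Phi(t)\le c\Big[\sqrt{MNHt}+(MNHtV)^{1/3}\Big].
\end{equation}
If $\Delta>0$, it also satisfies
\begin{equation}\label{eq:gap}
r_\Phi(t)\le c\Big[\Gamma+\sqrt{\Gamma C}+\big(\Gamma C\min\{C,V\}\big)^{1/3}\Big],
\qquad \Gamma=H(2+\log t)\sum_{j=1}^N\frac1{\Delta_j}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

The right side of (\ref{eq:gap}) is at most $c(\Gamma+\Gamma^{1/3}C^{2/3})$. Since $V\le Mt$ and $r_\Phi(t)\le Mt$, (\ref{eq:free}) gives $r_\Phi(t)\le c(NH)^{1/3}(Mt)^{2/3}$ under any drift.

To compare with~\cite{LLZ}, take fixed chains and $M=1$. The coefficient of $\log t$ in Theorem~1 of that paper contains a term of order $r_{\max}^2\epsilon_{\min}^{-1}\sum_j\Delta_j/\Delta^2$, where $r_{\max}$ is the largest sum of the reward states of an arm and $\epsilon_{\min}$ is the smallest eigenvalue gap. It also contains terms inversely proportional to the smallest stationary probability. Our coefficient is of order $H\sum_j1/\Delta_j$, where $H$ can be taken of order $|\mathcal S|_{\max}/\epsilon_{\min}$ or of the order of the mixing time. The required knowledge differs: RSAE needs no bound on $\Delta$, but computing $H$ from $\epsilon_{\min}$ uses a bound on the number of states. The constant $c$ is large, and we have not optimized it.

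If no bound on $H$ is available, a slowly growing substitute can be used, as in~\cite{LLZ}.

\begin{theorem}\label{thm:unknown}
Let $f\ge1$ be nondecreasing and unbounded. After slot $t_i=2^{2^i}$, $i\ge0$, restart RSAE with $f(t_i)$ in place of $H$. On every system that satisfies (\ref{eq:H}) for some $H$, the bounds (\ref{eq:free}) and (\ref{eq:gap}) hold with $H$ replaced by $f(t)$, up to an additive constant that depends only on $M$, $H$ and $f$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~C.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:low}

In this section $M=1$, and $\Delta$ and $V$ are given numbers. Let $\mathcal E(N,H,t,\Delta,V)$ be the class of systems that satisfy (\ref{eq:H}) and admit nominal means with gap at least $\Delta$ and total squared drift at most $V$ by time $t$. Put
\[
t_*=\min\{t,\ (NH+V)/\Delta^2\},
\]
with $t_*=t$ when $\Delta=0$.

\begin{theorem}\label{thm:low}
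Let $N\ge2$, $H\ge1$, $t\ge64NH$, $0\le\Delta\le1/8$ and $0\le V\le t$. For every policy, even one that knows these parameters, some system in $\mathcal E(N,H,t,\Delta,V)$ has
\begin{equation}\label{eq:low}
r_\Phi(t)\ge c\Big[\sqrt{NHt_*}+\frac{(NHt_*V)^{1/3}}{\log t_*}\Big].
\end{equation}
On every system in this class, the regret of RSAE is at most $c\,[\sqrt{NHt_*}+(NHt_*V)^{1/3}]\log t$. The factor $\log t$ can be omitted when $t_*=t$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~D.
\end{IEEEproof}

For $\Delta=1/8$ we have $C\le8V$ and $V\le t_*\le64(NH+V)$. The exponent $2/3$ of $C$ in Theorem~\ref{thm:main} therefore cannot be lowered. For $\Delta=V=0$ the minimax regret has exact order $\sqrt{NHt}$.

The classical argument of~\cite{LR,AVW} shows that the order of $\Gamma$, including its logarithm, cannot be improved either. We record it for completeness.

\begin{theorem}\label{thm:log}
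Consider arms as in Proposition~\ref{prop:H}(c) that have constant means, start in state $0$ and are frozen when passive. Suppose that a policy has regret $o(t^b)$ for all $b>0$ on every such system. If all means lie in $[1/4,1/2]$ and the best arm is unique, then
\[
\liminf_{t\to\infty}\frac{r_\Phi(t)}{\log t}\ge\frac H{22}\sum_{j\ne\sigma(1)}\frac1{\Delta_j}.
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~E.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

Logarithmic regret in the RMAB does not require fixed active dynamics. A single policy keeps it under moderate drift and, for $M=1$, degrades at the optimal rate in $V$ up to logarithmic factors. We have not proved matching lower bounds for $M>1$, or for small gaps when the drift is constrained through $C$ alone. The decentralized setting of~\cite{LLZ} under drift is also not treated here.

\section*{Appendix A. Proof of Proposition~\ref{prop:H}}

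(a) Let $\pi$ be the stationary distribution, let $\Pi$ be the matrix with all rows equal to $\pi$, and put $J=(I-P+\Pi)^{-1}-\Pi$. Then $(I-P)J=I-\Pi$, the rows of $J$ sum to zero, and $\operatorname{tr}J=\sum_{i\ge2}(1-\lambda_i)^{-1}\le(|\mathcal S|-1)/\epsilon$, where the $\lambda_i$ are the eigenvalues of $P$. The entries of $(I-P)J$ off the diagonal are negative, so each column of $J$ is largest on the diagonal. For $h=J\varphi$ it follows that
\[
\sum_yJ(y,y)\varphi(y)-h(s)=\sum_y\big(J(y,y)-J(s,y)\big)\varphi(y)\in[0,\operatorname{tr}J].
\]
The expectation in (\ref{eq:H}) over $n$ slots equals $h(s)-P^nh(s)$, whose absolute value is thus at most $\operatorname{tr}J$.

(b) The expectation of the term with index $u$ in (\ref{eq:H}) has absolute value at most $2^{-\lfloor(u-u_1)/\tau\rfloor}$. These numbers sum to at most $2\tau$.

(c) When the arm is played,
\begin{equation}\label{eq:two}
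s_j(u)-m_j(u)=H\big(s_j(u)-\E[s_j(u+1)\mid\mathcal F_u]\big).
\end{equation}
The sum telescopes after taking expectations.

\section*{Appendix B. Proof of Theorem~\ref{thm:main}}

Fix $t$ and $\mu$, and let $K\le t$ be the index of the epoch that contains slot $t$. In the analysis we cut this epoch at $t$. Thus $I_K$ contains only slots up to $t$, and $g_K$, $q_K$ and $\tilde p_{K+1}$ are computed from these slots, while $B_K$ keeps its planned value.

Write $\E_k$ for the expectation given everything that precedes the draw of the $k$th schedule. This information determines $B_k$, $I_k$, $p_k$, $\theta_k$ and the events $\{k\le K\}$ and $\{k<K\}$. Put $p(u)=p_k$ for $u\in I_k$, and define
\[
X=H\,\E W_K,\qquad Y=\E\sum_{u=1}^t\sum_j\rho(p_j(u))^2\delta_j(u)^2.
\]
Since $\rho(x)^2\le x$, we have $Y\le V$ and $w_k\le\sqrt{MN}$. In particular $X$ is finite.

After three preliminary lemmas we bound the regret by $X$, then bound the forecast errors by $X+Y$, and finally solve for $X$. Define
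\[
d(y,x)=\rho(x)+\rho'(x)(y-x)-\rho(y),\qquad D(p',p)=\sum_jd(p'_j,p_j).
\]

\begin{lemma}\label{lem:tilt}
Let $p^+=\T(p,v)$, $\rho_j=\rho(p_j)$ and $\rho_j^+=\rho(p_j^+)$. Let $p^*$ lie in the closure of $\mathcal P$.
\begin{enumerate}
\item[(a)] $\ip{v}{p^*-p^+}=D(p^*,p)-D(p^*,p^+)-D(p^+,p)$.
\item[(b)] If $\rho_j|v_j|\le\kappa\le1/8$ for all $j$, then
\[
\ip{v}{p^*-p}\le D(p^*,p)-D(p^*,p^+)+8\sum_j\rho_j^3v_j^2.
\]
Moreover $\|p^+-p\|_1\le3\Psi(p)$ and $\sum_j|\rho_j^+-\rho_j|\le6\kappa\Psi(p)$.
\item[(c)] Put $\bar v=\sum_j\rho_j^3|v_j|/\sum_j\rho_j^3$. If $\rho_j(|v_j|+2\bar v)\le1/20$ for all $j$, then $|\lambda|\le2\bar v$ in (\ref{eq:tilt}), and
\[
\tfrac{10}{11}\rho_j\le\rho_j^+\le\tfrac{10}9\rho_j,\qquad |\rho_j^+-\rho_j|\le3\rho_j^2(|v_j|+2\bar v).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The right side equals $\ip{\rho'(p)-\rho'(p^+)}{p^*-p^+}$. Apply (\ref{eq:tilt}) and $\sum_j(p_j^*-p_j^+)=0$.

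(b) Write $x=\sin^2\alpha$ and $y=\sin^2\alpha'$ with angles in $[0,\pi/2]$, and put $b=|\sin(\alpha'-\alpha)|\le1$. Direct calculation gives
\[
d(y,x)=\frac{\big(\sqrt{y(1-x)}-\sqrt{x(1-y)}\big)^2}{2\rho(x)}=\frac{b^2}{2\rho(x)}.
\]
We also have $y-x=\sin(\alpha'-\alpha)\sin(\alpha'+\alpha)$ and $\rho(y)-\rho(x)=\sin(\alpha'-\alpha)\cos(\alpha'+\alpha)$. Since $\sin(\alpha'+\alpha)\le b+\sin2\alpha$,
\begin{equation}\label{eq:trig}
|y-x|\le b^2+2\rho(x)b\le d(y,x)+2\rho(x),\qquad|\rho(y)-\rho(x)|\le b.
\end{equation}
With $d_j=d(p_j^+,p_j)$, this gives
\[
v_j(p_j^+-p_j)\le2\rho_j|v_j|d_j+2\sqrt2\,\rho_j^{3/2}|v_j|\sqrt{d_j}\le d_j/2+8\rho_j^3v_j^2.
\]
Adding (a) proves the first claim. Part (a) with $p^*=p$ gives $\ip{v}{p^+-p}\ge D(p^+,p)$. Hence $D(p^+,p)\le16\sum_j\rho_j^3v_j^2\le16\kappa^2\Psi(p)$. The other two claims follow, because (\ref{eq:trig}) bounds their left sides by $D(p^+,p)+2\Psi(p)$ and $\sqrt{2\Psi(p)D(p^+,p)}$, respectively.

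(c) We have $1/\rho=2\sqrt{1+(\rho')^2}$ and $\rho''=-1/(4\rho^3)$. Suppose that $\rho'(p_j)$ is shifted by $s$, where $\rho_j|s|\le1/20$. Then $1/\rho$ changes by at most $2|s|$, so $\rho$ stays in $[\frac{10}{11}\rho_j,\frac{10}9\rho_j]$ and changes by at most $3\rho_j^2|s|$. By the mean value theorem, $p_j$ changes by $-4\kappa_j\rho_j^3s$ for some $\kappa_j\in[3/4,3/2]$.

Take $s=\lambda-v_j$. The sum of the shares changes by $-4\sum_j\kappa_j\rho_j^3(\lambda-v_j)$. This is nonpositive at $\lambda=2\bar v$ and nonnegative at $\lambda=-2\bar v$. The value in (\ref{eq:tilt}) therefore satisfies $|\lambda|\le2\bar v$, and the bounds just derived apply to it.
\end{IEEEproof}

The next lemma describes one epoch. We omit the index $k$ from $B$, $I$, $p$, $\rho$, $\theta$ and $g$, and define $\bar g$ as in Lemma~\ref{lem:tilt}(c).

\begin{lemma}\label{lem:epoch}
For every arm $j$ and every $u\in I$ we have $\E_ka_j(u)=p_j$. Moreover:
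\begin{enumerate}
\item[(a)] The conditional expected number of changes of $a_j$ within the epoch is at most $68\rho_j$.
\item[(b)] $\E_k|g_j|\le B$, $\ \rho_j|g_j|\le6B$ and $\rho_j\bar g\le10B$.
\item[(c)] $\big|\E_kg_j-\sum_{u\in I}(m_j(u)-\theta_j)\big|\le24H/\rho_j$.
\item[(d)] $\E_k[\rho_j^3g_j^2]\le B\big[576H\rho_j+12\rho_j^2\sum_{u\in I}(m_j(u)-\theta_j)^2\big]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call $[i4^{-l},(i+1)4^{-l})$ a quaternary interval. Its preimage under $Z$ is a dyadic square of side $2^{-l}$. Hence each $z_i$ is uniform. Arm $j$ is played when $z_i$ lies in an arc of length $p_j$ of the circle $\mathbb R/\mathbb Z$, so $\E_ka_j(u)=p_j$.

Consider any arc of length $P\in(0,1)$. Let $T$ be the number of slots in which $z_i$ lies in the arc, and let $\nu$ be the number of maximal runs of such slots. We claim that
\begin{equation}\label{eq:arc}
T\le4B\sqrt P+2,\qquad\E_k\nu\le24\sqrt P.
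\end{equation}
Choose $l$ with $4^{-l-1}<P\le4^{-l}$. The arc meets at most two quaternary intervals of length $4^{-l}$. Each of the two squares contains at most $B2^{-l}+1$ of the equally spaced points of the schedule. This proves the first bound.

Up to a null set, the arc is the disjoint union of the maximal quaternary intervals that it contains. The parent of such an interval has an endpoint of the arc in its interior, so there are at most six of each length. The corresponding squares have sides at most $\sqrt P$, and hence their sides sum to at most $12\sqrt P$. The horizontal line at height $y$ meets a square with probability equal to its side, and the slots spent in one square form at most two runs. This proves the second bound. Cutting the epoch increases neither $T$ nor $\nu$.

Let $T_j$ and $\nu_j$ refer to the arc of arm $j$, and let $\nu_j'$ refer to its complement.

(a) The number of changes is at most $2\min\{\nu_j,\nu_j'\}$. Its mean is at most $48\sqrt{\min\{p_j,1-p_j\}}\le68\rho_j$.

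(b) We have $|g_j|\le T_j/p_j$ and $\E_kT_j\le Bp_j$. A measured arm has $B\sqrt{p_j}>1$, so $T_j\le6B\sqrt{p_j}$. The first two bounds follow.

For the third, put $S=\sum_j\rho_j^3$ and $\rho_*=\max_j\rho_j$. The measured arms with $p_j\le1/2$ and $\rho_j>s$ occupy consecutive intervals, because the arms are sorted. Let $P(s)$ be their total length. By (\ref{eq:arc}), together they are played at most $B(P(s)+6\sqrt{P(s)})$ times. Also
\[
\int_0^{\rho_*}P(s)\,ds\le\sum_{p_j\le1/2}p_j\rho_j\le2\sum_{p_j\le1/2}\rho_j^3.
\]
Use $\rho_j^3|g_j|\le\rho_jT_j$ when $p_j\le1/2$, and $|g_j|\le2B$ otherwise. By the Cauchy--Schwarz inequality,
\[
\sum_j\rho_j^3|g_j|\le B\int_0^{\rho_*}\big(P+6\sqrt P\big)\,ds+2B\sum_{p_j>1/2}\rho_j^3\le2BS+6B\sqrt{2\rho_*S}.
\]
Since $\rho_*\le1/2$ and $\rho_*^3\le S$, we get $\rho_*\bar g\le(1+6\sqrt2)B\le10B$.

(c) For an unmeasured arm the left side is at most $B\le H/\rho_j$. For a measured arm, put $\xi(u)=a_j(u)(R_j(u)-m_j(u))$. Condition on the schedule and apply (\ref{eq:H}) from the first slot of each run. This gives $|\E_k\sum_{u\in I}\xi(u)|\le H\E_k\nu_j\le24H\sqrt{p_j}$. Divide by $p_j$ and use $\rho_j\le\sqrt{p_j}$.

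(d) We may assume that the arm is measured. We have $(\sum_u\xi(u))^2\le2\sum_u\xi(u)\sum_{u'\ge u}\xi(u')$, where all sums are over $I$. Given $\mathcal F_u$, the mean of the inner sum is at most $H\nu_j$ in absolute value. Hence
\[
\E_k\Big(\sum_u\xi(u)\Big)^2\le2H\,\E_k[T_j\nu_j]\le288HBp_j.
\]
By the Cauchy--Schwarz inequality,
\[
\E_k\Big(\sum_ua_j(u)(m_j(u)-\theta_j)\Big)^2\le6Bp_j^{3/2}\sum_u(m_j(u)-\theta_j)^2.
\]
The two sums add up to $p_jg_j$. Now use $(x+y)^2\le2x^2+2y^2$ and $\rho_j^2\le p_j$.
\end{IEEEproof}

\begin{lemma}\label{lem:length}
On every sample path and for all $k\le K$,
\begin{equation}\label{eq:basic}
0<\beta_k\le1,\quad\tfrac12H\beta_kn_k\le B_k\le Hn_k,\quad
\tfrac{10}{11}\rho(\tilde p_{k,j})\le\rho_{k,j}\le\tfrac{10}9\rho(\tilde p_{k,j}).
\end{equation}
Moreover
\begin{equation}\label{eq:budget}
\sum_{k\le K}\frac1{\Lambda_k}\sum_j\rho_{k,j}^3g_{k,j}^2\le HW_K,\qquad
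\Sigma:=\sum_{k\le K}\frac{w_k}{\beta_k}\le4\Big(W_K+\sum_{k<K}q_k\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\beta_1=1$. Suppose that $\beta_1,\dots,\beta_k\in(0,1]$. The bounds on $B_k$ follow from $Hn_k\ge1$. Thus $B_k/\Lambda_k\le1/600$, and Lemma~\ref{lem:tilt}(c) applies to Step~2. This gives the last part of (\ref{eq:basic}). By Lemma~\ref{lem:epoch}(b),
\[
q_k\le\frac{36B_k\Psi(p_k)}{80H}\le\frac{B_kw_k}{2H}\le\frac{W_k}2.
\]
Put $U_k=\beta_kW_k=W_k-\sum_{l<k}\beta_lq_l$. Then
\begin{equation}\label{eq:U}
U_{k+1}=U_k(1-q_k/W_k)+w_{k+1}>w_{k+1}.
\end{equation}
Hence $\beta_{k+1}\in(0,1]$, which completes the induction. Since $\beta_Kq_K\le U_K$, we also have $\sum_{k\le K}\beta_kq_k\le W_K$.

If $q_k>0$, some arm is measured, so $B_k>1$ and $B_k\le H\beta_kk$. The $k$th term of the first sum in (\ref{eq:budget}) is therefore $80HB_kq_k/\Lambda_k\le H\beta_kq_k$. This proves the first bound.

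For $k\ge2$, (\ref{eq:U}) gives
\[
\frac{w_k}{U_k}\le\log\frac{U_k}{U_k-w_k}\le\log\frac{U_k}{U_{k-1}}+\frac{2q_{k-1}}{W_{k-1}}
\le\log\frac{\beta_k}{\beta_{k-1}}+\frac{w_k+2q_{k-1}}{W_{k-1}}.
\]
Also $w_k/\beta_k=W_kw_k/U_k\le W_{k-1}w_k/U_k+w_k$. Hence
\[
\Sigma\le2W_K+2\sum_{k<K}q_k+\sum_{k=2}^KW_{k-1}\log\frac{\beta_k}{\beta_{k-1}}.
\]
With $W_0=0$, summation by parts turns the last sum into $W_{K-1}\log\beta_K+\sum_{k<K}w_k\log(1/\beta_k)$. This is at most $\Sigma/2$, because $\log x\le x/2$.
\end{IEEEproof}

By (\ref{eq:basic}), Lemma~\ref{lem:epoch}(b) and $|\rho\rho'|\le1/2$, the vector $v$ used in Step~5 satisfies $\rho_{k,j}|v_j|\le1/100+1/10<1/8$. Thus Lemma~\ref{lem:tilt}(b) applies to Step~5 as well as to Step~2. Also $|g_{k,j}|\le6B_k^2/H$. By induction, for fixed $t$ the shares stay in a compact subset of $\mathcal P$, so all random variables below are bounded.

\begin{lemma}\label{lem:regret}
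For the indicator vector $p^*$ of any set of $M$ arms,
\begin{equation}\label{eq:pseudo}
\E\sum_{u=1}^t\ip{m(u)}{p^*-p(u)}\le cX.
\end{equation}
Moreover $r_\Phi(t)\le cX+MH$.
\end{lemma}
\begin{IEEEproof}
We have $d(0,x)=x/(2\rho(x))$ and $d(1,x)=(1-x)/(2\rho(x))$. Therefore
\begin{equation}\label{eq:vertex}
D(p^*,p)=\sum_j\frac{|p_j^*-p_j|}{2\rho(p_j)}\ge\|p^*-p\|_1,\qquad
\ip{\rho'(p)}{p^*-p}=D(p^*,p)-\Psi(p).
\end{equation}
Put $D_k=D(p^*,p_k)$ and $\tilde D_k=D(p^*,\tilde p_k)$. Since $\tilde p_1$ is uniform, $\tilde D_1=w_1$.

The numbers $d(1,x)$ and $d(0,x)$ have difference $\rho'(x)$ and product $1/4$, so they equal $\frac12\exp(\pm\operatorname{arsinh}\rho'(x))$. By Lemma~\ref{lem:tilt}(c), Step~2 changes each $\rho'$ by at most $3/600$. Hence $\tilde D_k\le1.01D_k$.

Apply Lemma~\ref{lem:tilt}(a) to Step~2 and Lemma~\ref{lem:tilt}(b) to Step~5. Add the results, multiply by $\Lambda_k$ and use (\ref{eq:vertex}). This gives
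\[
\ip{B_k\theta_k+g_k}{p^*-p_k}+1200HD_k
\le\Lambda_k(\tilde D_k-\tilde D_{k+1})+\frac{16}{\Lambda_k}\sum_j\rho_{k,j}^3g_{k,j}^2+cHw_k.
\]
The first terms on the right sum to
\[
\sum_{k\le K}\Lambda_k(\tilde D_k-\tilde D_{k+1})=5400Hw_1+600H\sum_{k\le K}\tilde D_k-\Lambda_K\tilde D_{K+1}.
\]
Replacing $B_K$ by $|I_K|$ in the last epoch increases the left side by at most
\[
B_K\|p^*-p_K\|_1\le B_K\big(\tilde D_{K+1}+3\Psi(p_K)\big)\le\Lambda_K\tilde D_{K+1}+4HW_K.
\]
Combining these facts with (\ref{eq:budget}) and $1200-606\ge48$, we obtain
\[
\sum_{k\le K}\Big[\ip{|I_k|\theta_k+g_k}{p^*-p_k}+48HD_k\Big]\le cHW_K.
\]
By Lemma~\ref{lem:epoch}(c) and (\ref{eq:vertex}), the $\E_k$-expectation of the bracket is at least $\sum_{u\in I_k}\ip{m(u)}{p^*-p_k}$. This proves (\ref{eq:pseudo}).

It remains to bound the loss from transients. Let $h_{j,u}(s)$ be the expectation in (\ref{eq:H}) with $u_1=u$ and $u_2=t$, and let $h_{j,t+1}=0$. On the event $a_j(u)=1$,
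\[
R_j(u)-m_j(u)=h_{j,u}(s_j(u))-\E[h_{j,u+1}(s_j(u+1))\mid\mathcal F_u].
\]
Put $a(0)=0$. Summation by parts gives
\begin{align*}
\E\sum_{u\le t}\sum_ja_j(u)\big(R_j(u)-m_j(u)\big)
&=\E\sum_{u\le t}\sum_j\big(a_j(u)-a_j(u-1)\big)h_{j,u}(s_j(u))\\
&\ge-H\,\E\sum_{u\le t}\|a(u)-a(u-1)\|_1.
\end{align*}
The first slot contributes $M$ to the last sum. By Lemma~\ref{lem:epoch}(a), changes within epochs contribute at most $c\,\E W_K$.

Let $u$ be the last slot of an epoch $k<K$. By Lemma~\ref{lem:tilt}(b),
\[
\E_{k+1}\|a(u+1)-a(u)\|_1=\|p_{k+1}-a(u)\|_1\le3w_{k+1}+3\Psi(p_k)+\|p_k-a(u)\|_1.
\]
The $\E_k$-expectation of the last term is $2\sum_j\rho_{k,j}^2\le\Psi(p_k)$. So changes between epochs also contribute at most $c\,\E W_K$. Since $\E a(u)=\E p(u)$, the regret bound follows from (\ref{eq:pseudo}).
\end{IEEEproof}

\begin{lemma}\label{lem:forecast}
$H\,\E\Sigma\le c(X+Y)$.
\end{lemma}
\begin{IEEEproof}
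Put $e_{k,j}=\theta_{k,j}-\mu_j\in[-1,1]$, and define
\[
F_k=\frac{\Lambda_k}{60}\sum_j\rho(\tilde p_{k,j})e_{k,j}^2,\qquad
E_k=B_k\sum_j\rho_{k,j}^2e_{k,j}^2,\qquad
S_k=\frac1{\Lambda_k}\sum_j\rho_{k,j}^3g_{k,j}^2.
\]
Fix $k<K$. Let $p'=\T(p_k,g_k/\Lambda_k)$, so that $\tilde p_{k+1}=\T(p',2\rho'(p_k)/(k+9))$ by (\ref{eq:tilt}). Put $b_j=60\rho_{k,j}g_{k,j}/\Lambda_k$. Since $\mu_j\in[0,1]$, we have $|e_{k+1,j}|\le|e_{k,j}+b_j|$. We pass from $F_k$ to $F_{k+1}$ by five replacements.

\emph{1) Replace $\tilde p_k$ by $p_k$.} By Lemma~\ref{lem:tilt}(c) and (\ref{eq:basic}), each $\rho$ changes by at most $9\rho(\tilde p_{k,j})^2B_k/\Lambda_k\le11\rho_{k,j}^2B_k/\Lambda_k$. The increase is at most $\frac{11}{60}E_k$.

\emph{2) Replace $e_k$ by $e_{k+1}$.} The increase is at most $2\sum_j\rho_{k,j}^2e_{k,j}g_{k,j}+60S_k$. Use Lemma~\ref{lem:epoch}(c), the identity $m_j(u)-\theta_{k,j}=\delta_j(u)-e_{k,j}$ and the inequality $2e(\delta-e)\le\delta^2-e^2$. They show that the $\E_k$-expectation of the first term is at most
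\[
\sum_{u\in I_k}\sum_j\rho_{k,j}^2\delta_j(u)^2-E_k+48H\Psi(p_k).
\]

\emph{3) Replace $p_k$ by $p'$.} Lemma~\ref{lem:epoch}(b) gives $\rho_{k,j}(|g_{k,j}|+2\bar g_k)/\Lambda_k\le26/600<1/20$, so Lemma~\ref{lem:tilt}(c) applies. It also gives $\E_k(|g_{k,j}|+2\bar g_k)\le3B_k$. Hence
\[
|\rho(p_j')-\rho_{k,j}|\le\rho_{k,j}/9,\qquad\E_k|\rho(p_j')-\rho_{k,j}|\le9\rho_{k,j}^2B_k/\Lambda_k.
\]
Since $e_{k+1,j}^2\le2e_{k,j}^2+2b_j^2$, the expected increase is at most $\frac{18}{60}E_k+60\,\E_kS_k$.

\emph{4) Replace $p'$ by $\tilde p_{k+1}$.} Lemma~\ref{lem:tilt}(b) applies with $\kappa=\frac{10}{9(k+9)}$. The increase is at most $\frac{\Lambda_k}{60}\cdot6\kappa\Psi(p')\le cHw_k$.

\emph{5) Replace $\Lambda_k$ by $\Lambda_{k+1}$.} The increase is at most $10Hw_{k+1}$.

The total coefficient of $E_k$ is $-1+\frac{29}{60}<-\frac12$. Sum over $k<K$ and take expectations. Using $F_1\le100Hw_1$, $F_K\ge0$ and the bound $\sum_kS_k\le HW_K$ from (\ref{eq:budget}), we obtain
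\[
\E\sum_{k<K}E_k\le2Y+cX.
\]
Lemma~\ref{lem:epoch}(d) and $(\delta-e)^2\le2\delta^2+2e^2$ now give $H\,\E\sum_{k<K}q_k\le c(X+Y)$. The claim follows from (\ref{eq:budget}).
\end{IEEEproof}

We now bound $X$. Put $W=W_{K-1}$, so that $X\le H\,\E W+H\sqrt{MN}$. Comparison with an integral gives $\sum_{k<K}W_k^bw_k\ge W^{1+b}/(1+b)$ for $b>0$.

\emph{Proof of (\ref{eq:free}).} If $t<H$, then $r_\Phi(t)\le Mt\le\sqrt{MNHt}$. So assume $t\ge H$. Since every $w_l\le\sqrt{MN}$, we have $n_k\ge W_k/\sqrt{MN}\ge W_kw_k/(MN)$. By (\ref{eq:basic}) and $\sum_{k<K}B_k\le t$,
\[
\sum_{k<K}\beta_kW_kw_k\le2MNt/H.
\]
The Cauchy--Schwarz inequality gives
\[
\tfrac49W^3\le\Big(\sum_{k<K}W_k^{1/2}w_k\Big)^2\le\Sigma\cdot2MNt/H.
\]
By Jensen's inequality, Lemma~\ref{lem:forecast} and $Y\le V$,
\[
X\le\sqrt{MNHt}+c\big(MNHt\,(X+V)\big)^{1/3}.
\]
If $X\ge V$, this yields $X\le c\sqrt{MNHt}$. Otherwise it yields $X\le\sqrt{MNHt}+c(MNHtV)^{1/3}$. Lemma~\ref{lem:regret} and $MH\le\sqrt{MNHt}$ give (\ref{eq:free}).

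\emph{Proof of (\ref{eq:gap}).} Let $p^\circ$ be the indicator of the top $M$ arms under $\mu$, and put
\[
G=\E\sum_{u=1}^t\sum_j\Delta_j|p_j^\circ-p_j(u)|.
\]
Subtracting $(\mu_{\sigma(M)}+\mu_{\sigma(M+1)})/2$ from every entry of $\mu$ shows that $\ip{\mu}{p^\circ-p}\ge\frac12\sum_j\Delta_j|p_j^\circ-p_j|$ for $p\in\mathcal P$. Use $|\delta_j|\le\Delta_j/4+(|\delta_j|-\Delta_j/4)_+$ and $|p_j^\circ-p_j|\le p_j^\circ+p_j$. It follows that the left side of (\ref{eq:pseudo}) with $p^*=p^\circ$ is at least $G/4-2C$. Hence
\[
G\le c(X+C).
\]
Since $\delta_j^2\le|\delta_j|$ and $\rho(p_j)^2\le\min\{p_j,|p_j^\circ-p_j|\}$, we also have $Y\le G/4+C$. With $V'=\min\{C,V\}$, this gives $X+Y\le c(X+V')$.

By (\ref{eq:basic}) and the Cauchy--Schwarz inequality, $w_k^2\le2(\sum_j\Delta_j^{-1})\sum_j\Delta_j\rho_{k,j}^2$. Therefore $Q=\sum_{k<K}\beta_kn_kw_k^2$ satisfies
\[
H\,\E Q\le2\,\E\sum_{k<K}B_kw_k^2\le4G\sum_j\Delta_j^{-1}.
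\]
Also $\sum_{k<K}W_k/n_k\le\sum_{k<K}(W_k/k+w_k)\le W(2+\log t)$. Apply H\"older's inequality to the factorization $W_kw_k^3=(w_k/\beta_k)(\beta_kn_kw_k^2)(W_k/n_k)$. This gives
\[
\tfrac{27}{64}W^4\le\Big(\sum_{k<K}W_k^{1/3}w_k\Big)^3\le\Sigma\,Q\,W(2+\log t).
\]
Thus $(HW)^3\le c(H\Sigma)(HQ)H(2+\log t)$. Take cube roots and expectations, and use H\"older's inequality, Lemma~\ref{lem:forecast} and $H\sqrt{MN}\le\Gamma$. We obtain
\[
X\le\Gamma+c\big(\Gamma(X+C)(X+V')\big)^{1/3}.
\]
If $X\ge C$, this gives $X\le c\Gamma$. If $V'\le X<C$, it gives $X\le c(\Gamma+\sqrt{\Gamma C})$. If $X<V'$, it gives $X\le\Gamma+c(\Gamma CV')^{1/3}$. Lemma~\ref{lem:regret} and $MH\le\Gamma$ complete the proof.

\section*{Appendix C. Proof of Theorem~\ref{thm:unknown}}

The regret is at most the sum of the regrets of the stages between restarts. The first two slots and the finitely many stages with $f(t_i)<H$ contribute a constant that depends only on $M$, $H$ and $f$. In every other stage, (\ref{eq:H}) holds with the parameter $f(t_i)\le f(t)$. Theorem~\ref{thm:main} applies conditionally on the past, since it allows arbitrary initial states.

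Let $l_i$, $C_i$ and $V_i$ be the length and the drift of stage $i$ up to time $t$. Then $\sum_iC_i\le C$ and $\sum_iV_i\le V$. Since $l_i\le\min\{t,t_{i+1}\}$ and $t_{i+1}=t_i^2$,
\[
\sum_il_i^{1/2}\le ct^{1/2},\qquad\sum_il_i^{1/3}\le ct^{1/3},\qquad\sum_i(2+\log l_i)\le c(2+\log t).
\]
The first two inequalities give (\ref{eq:free}) with $f(t)$ in place of $H$. The third gives (\ref{eq:gap}) in the same form, after H\"older's inequality is applied to the sums of the second and third terms.

\section*{Appendix D. Proof of Theorem~\ref{thm:low}}

If $t_*=t$, the upper bound is (\ref{eq:free}). Otherwise, substitute $\Gamma\le NH(2+\log t)/\Delta$ and $C\le V/\Delta$ in (\ref{eq:gap}), and use $\max\{NH,V\}/\Delta^2\le t_*$.

For the lower bound, note that $t_*\ge64NH$ and $t_*\ge V$. Put $n=\lfloor t_*/32\rfloor$. Then
\[
n\ge t_*/64\ge NH,\qquad n\Delta^2\le(NH+V)/32.
\]
It suffices to prove each term of (\ref{eq:low}) separately. In both constructions a uniformly random arm $\chi$ is best in every slot. Let $T_j(n)$ be the number of plays of arm $j$ by time $n$. Let $\mathbb P_j$ be the law given $\chi=j$, and write $\E^{(j)}$ for its expectation.

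\emph{The first term.} Use the arms of Proposition~\ref{prop:H}(c), started in state $0$ and frozen when passive. Summing (\ref{eq:two}) over the plays of an arm gives
\begin{equation}\label{eq:frozen}
\E\sum_{u\le t}a_j(u)\big(R_j(u)-m_j(u)\big)=-H\,\E s_j(t+1)\le0.
\end{equation}
Put $\eta=\sqrt{NH/(32n)}\le1/4$. Every arm other than $\chi$ has mean $1/2$. Arm $\chi$ has mean $1/2+\eta$ up to slot $n$ and $1/2+\max\{\eta,\Delta\}$ afterwards. Take the latter means as nominal. The total squared drift is $n(\Delta-\eta)_+^2\le(n\Delta^2-n\eta^2)_+\le V$, so the system is in the class.

Let $\mathbb P_0$ be the law when all means are $1/2$. By convexity, one transition of arm $j$ in the first $n$ slots contributes at most $-\frac1{2H}\log(1-4\eta^2)\le4\eta^2/H$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. The chain rule and the inequalities of Pinsker and Jensen give
\[
\frac1N\sum_j\E^{(j)}T_j(n)\le\frac nN+n\sqrt{\frac{2\eta^2n}{NH}}\le\frac{3n}4.
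\]
By (\ref{eq:frozen}), the regret averaged over $\chi$ is at least $\eta n/4\ge c\sqrt{NHt_*}$.

\emph{The second term.} If $V\le NH$, the first term dominates. Assume $V>NH$, and put
\[
L=\lfloor H\rfloor,\quad\ell=\lfloor\log_2n\rfloor+1,\quad\alpha=\frac14\sqrt{\frac V{t_*}},\quad\omega=\frac\alpha{5\ell},\quad\eta=\Big(\frac{NL\alpha^2}{200\,\ell^3n}\Big)^{1/3}.
\]
We have $\alpha\le1/4$, $\alpha n\ge NH/32$ and $\ell\ge2$. Hence $\eta\le\alpha/2$.

We use the multi-scale random walk of~\cite{DDKP}. Let $u^-$ be obtained from $u$ by changing its lowest nonzero binary digit to zero. Put $\zeta(0)=0$, and let the differences $\zeta(u)-\zeta(u^-)$, $1\le u\le n$, be independent $\mathcal N(0,\omega^2)$ variables. By~\cite[Lemma~2]{DDKP}, each $\zeta(u)$ is a sum of at most $\ell$ of these variables, and each slot belongs to at most $\ell$ of the intervals $(u^-,u]$. The first property gives
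\begin{equation}\label{eq:clip}
\mathbb P\Big(\max_{u\le n}|\zeta(u)|>\alpha/2\Big)\le2^\ell e^{-25\ell/8}\le1/8.
\end{equation}

Let $\mu_j=1/2+\Delta\mathbf 1\{j=\chi\}$, and let $m_j(u)=\mu_j$ for $u>n$. For $u\le n$, let $m_j(u)-1/2$ be $\zeta(u)+\eta\mathbf 1\{j=\chi\}$ clipped to $[-\alpha,\alpha]$. The state of an arm is a counter that starts at $0$. A play increases it by one, up to a maximum of $L$, and a passive slot resets it to $0$. Call a play \emph{warm} if it is made in state $L$. A warm play pays $m_j(u)$, and any other play pays $0$. For every realization of $(\chi,\zeta)$, (\ref{eq:H}) holds and the total squared drift is at most $n(\alpha+\Delta)^2\le V$.

Let $b_j(u)$ indicate a warm play of arm $j$ in slot $u$, with $b_j(0)=0$. It is determined by the plays. Reveal to the player $O(u)=\zeta(u)+\eta b_\chi(u)$, which determines the reward. Let $\mathbb P_0$ now be the law when $O=\zeta$. Under $\mathbb P_j$, given the past, $O(u)-O(u^-)$ is Gaussian with variance $\omega^2$ and mean $\eta(b_j(u)-b_j(u^-))$. Under $\mathbb P_0$ its mean is zero.

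Stop the observations after slot $n$, or earlier if the next play would raise the number of maximal warm runs above $s=\eta n/L$. Each warm run of arm $j$ causes at most two changes of $b_j$. Each change lies in at most $\ell$ intervals $(u^-,u]$. By the chain rule, the stopped observations satisfy
\[
\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\eta^2}{2\omega^2}\cdot2\ell s=\frac N8.
\]
Let $\mathcal A_j$ be the event that there are at most $s$ warm runs by time $n$ and $T_j(n)>n/2$. These events are disjoint and are determined by the stopped observations and the player's random numbers. By the inequalities of Pinsker and Jensen,
\[
\frac1N\sum_j\mathbb P_j(\mathcal A_j)\le\frac1N+\frac14\le\frac34.
\]

By (\ref{eq:clip}), with probability at least $1/8$ the event $\mathcal A_\chi$ fails and no clipping occurs. If there are more than $s$ warm runs, each is preceded by its own $L$ unpaid plays, and each such play loses at least $1/4$ relative to $m_\chi(u)$. Otherwise at least $n/2$ plays go to arms other than $\chi$, and each loses at least $\eta$. In both cases the loss is at least $\eta n/4$. No slot ever has negative loss. Hence some realization of $(\chi,\zeta)$ has regret at least
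\[
\frac{\eta n}{32}\ge\frac{c\,(NHt_*V)^{1/3}}{\log t_*}.
\]

\section*{Appendix E. Proof of Theorem~\ref{thm:log}}

By (\ref{eq:frozen}), $r_\Phi(t)\ge\sum_{j\ne\sigma(1)}\Delta_j\E T_j(t)$. Fix $j\ne\sigma(1)$ and consider a second system in which $\mu_j$ is raised by $2\Delta_j$. Denote its law and regret by $\mathbb P'$ and $r'_\Phi$. The new mean lies in $[1/4,3/4]$. By convexity and the chi-square bound on divergence, one transition of arm $j$ contributes at most $\frac{16}3(2\Delta_j)^2/H\le22\Delta_j^2/H$ to $\mathrm{KL}(\mathbb P\|\mathbb P')$.

Apply the Bretagnolle--Huber inequality $\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ to $\mathcal A=\{T_j(t)>t/2\}$. It gives
\[
r_\Phi(t)+r_\Phi'(t)\ge\frac{\Delta_jt}4\exp\big(-22\Delta_j^2\,\E T_j(t)/H\big).
\]
The left side is $o(t^b)$ for every $b>0$. Hence $\liminf_t\E T_j(t)/\log t\ge H/(22\Delta_j^2)$, and summing over $j$ proves the theorem.

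\begin{thebibliography}{99}

\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.

\bibitem{AVW} V.~Anantharam, P.~Varaiya, and J.~Walrand, ``Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards,'' \emph{IEEE Trans. Autom. Control}, vol.~32, pp.~977--982, 1987.

\bibitem{Moulos} V.~Moulos, ``Finite-time analysis of round-robin Kullback--Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards,'' arXiv:2001.11201.

\bibitem{LLZ} H.~Liu, K.~Liu, and Q.~Zhao, ``Learning in a changing world: Restless multi-armed bandit with unknown dynamics,'' arXiv:1011.4969.

\bibitem{TL} C.~Tekin and M.~Liu, ``Online learning of rested and restless bandits,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, 2012.

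\bibitem{GC} T.~Gafni and K.~Cohen, ``Learning in restless multi-armed bandits via adaptive arm sequencing rules,'' arXiv:1906.08120.

\bibitem{HBAV} T.~Hira, V.~Boone, U.~Ayesta, and I.~M. Verloop, ``Learning in Markovian bandits with non-observable states and constrained decision epochs,'' arXiv:2606.27448.

\bibitem{ORAM} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos, ``Regret bounds for restless Markov bandits,'' arXiv:1209.2693.

\bibitem{BS} S.~Bubeck and A.~Slivkins, ``The best of both worlds: Stochastic and adversarial bandits,'' arXiv:1202.4473.

\bibitem{LMP} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme, ``Stochastic bandits robust to adversarial corruptions,'' arXiv:1803.09353.

\bibitem{HK} E.~Hazan and S.~Kale, ``Better algorithms for benign bandits,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{ZS} J.~Zimmert and Y.~Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

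\bibitem{ADT} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.

\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' arXiv:1310.2997.

\bibitem{Gan} C.~Gan, ``Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret,'' arXiv:2611.29438.

\bibitem{DT} Y.~Dong and V.~Y.~F. Tan, ``Adversarial combinatorial bandits with switching costs,'' arXiv:2404.01883.

\bibitem{RSC} C.~Rouyer, Y.~Seldin, and N.~Cesa-Bianchi, ``An algorithm for stochastic and adversarial bandits with switching costs,'' arXiv:2102.09864.

\bibitem{AAKL} I.~Amir, G.~Azov, T.~Koren, and R.~Livni, ``Better best of both worlds bounds for bandits with switching costs,'' arXiv:2206.03098.

\bibitem{AB} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.

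\bibitem{ZLW} J.~Zimmert, H.~Luo, and C.-Y. Wei, ``Beating stochastic and adversarial semi-bandits optimally and simultaneously,'' in \emph{Proc. ICML}, 2019.

\bibitem{WL} C.-Y. Wei and H.~Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{Proc. COLT}, 2018.

\bibitem{RS} A.~Rakhlin and K.~Sridharan, ``Online learning with predictable sequences,'' in \emph{Proc. COLT}, 2013.

\bibitem{Ito} S.~Ito, ``Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds,'' in \emph{Proc. COLT}, 2021.

\bibitem{ITH} S.~Ito, T.~Tsuchiya, and J.~Honda, ``Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds,'' in \emph{Proc. COLT}, 2024.

\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.

\bibitem{Morton} G.~M. Morton, ``A computer oriented geodetic data base and a new technique in file sequencing,'' IBM technical report, 1966.

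\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, pp.~48--77, 2002.

\end{thebibliography}
\end{document}
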